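\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cb}{\overline{\mathbb{C}}_+}
\newcommand{\RH}{\mathcal{RH}_\infty^{m\times m}}
\newcommand{\up}{\overline{\phi}}
\newcommand{\lo}{\underline{\phi}}

\title{A Scalar Proof of the Small Phase Theorem for MIMO LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the small phase theorem of Chen, Wang, Khong and Qiu. The theorem concerns two stable multi-input multi-output (MIMO) linear time-invariant (LTI) systems, one quasi-sectorial and the other semi-sectorial at every frequency. It asserts that their feedback interconnection is stable if the sums of their phases stay in $(-\pi,\pi)$. We freeze the vectors of a hypothetical unstable mode and multiply two quadratic forms, one from each system. The open mapping theorem, applied to this single scalar function, rules the mode out. No matrix decomposition, eigenvalue bound, multiplier, Nyquist criterion or homotopy is needed. The same argument, supplemented by two local estimates, proves the version of the theorem in which a frequency-wise semi-sectorial system with imaginary-axis poles is connected to a stable frequency-wise sectorial one.
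\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A SCALAR PROOF OF THE SMALL PHASE THEOREM}{A SCALAR PROOF OF THE SMALL PHASE THEOREM}

\section{Introduction}
For stable single-input single-output (SISO) systems, it is easy to see why a small loop phase guarantees feedback stability. Phases add under multiplication, so the loop transfer function avoids the negative real axis at all frequencies. Being analytic, it then avoids that axis throughout the right half plane, and in particular it never equals $-1$ there.

Chen, Wang, Khong and Qiu \cite{CWKQ} extended this principle to MIMO systems, using the matrix phases that the numerical range provides \cite{WCKQ}. Their small phase theorem \cite[Theorem 4.1]{CWKQ} stands beside the small gain theorem and contains a version of the LTI passivity theorem. The SISO reasoning does not carry over directly. The phases of two matrices do not bound the numerical range of their product. They do bound the arguments of its eigenvalues, but the eigenvalues of a transfer matrix are in general multivalued functions of the complex frequency.

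The proofs known to us therefore have two stages: a matrix statement on the imaginary axis, and a topological argument that carries it into the half plane. Reference \cite{CWKQ} bounds the eigenvalue arguments of the loop and invokes the generalized Nyquist criterion \cite{DW}. The bound is obtained in \cite[Theorem 5.2]{QWMC} from the sectorial case \cite{WCKQ} by two compressions and a limit. For sectorial systems, the conference paper \cite{CDC} deforms both systems to the identity, and also indicates a proof by integral quadratic constraints \cite{MR}. Multiplier proofs are developed in \cite{ZCQ,RMCQK}, and arguments that separate numerical ranges or Davis--Wielandt shells appear in \cite{ZYRQ,Huang}. The shortest of these routes shows by separation that $\det(I+\tau GH)$ has no zero on the axis for any $\tau\in[0,1]$, where $G$ and $H$ are the two systems, and then follows the zeros continuously in $\tau$; see \cite[Proposition 3 and Theorem 12]{RMCQK}.

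The purpose of this paper is to show that the SISO reasoning suffices after all, once it is applied to the right function. An unstable closed-loop mode at $s_0$ supplies vectors with $y=H(s_0)x$ and $x=-G(s_0)y$. Keep these vectors fixed, let $s$ vary, and consider
\[
\bigl(y^*G(s)y\bigr)\bigl(x^*H(s)x\bigr).
\]
This is a stable scalar transfer function. By the phase condition it avoids the negative real axis at all frequencies, and yet its value at $s_0$ is $-|x^*y|^2$. Apart from a small adjustment when $x^*y=0$, this is the whole proof. It covers the theorem as stated in \cite{CWKQ}, including singular frequency responses and zeros on the imaginary axis or at infinity.

Each ingredient has a history. At the single point $s_0$, the computation above is the one behind the classical inclusions for the spectrum of a product in terms of numerical ranges \cite{Williams}, \cite[Section 1.7]{HJ}. Testing a transfer matrix against a constant vector and using a scalar maximum principle is standard for positive real systems \cite{AV}, where one half plane serves for all frequencies. Constant test vectors are also used in the stability theory of matrix polynomials \cite{SW}. The step that we have not seen elsewhere is to apply the maximum principle to the \emph{product} of the two frozen forms. The half planes containing the two factors may rotate with the frequency, but the product always avoids the same ray.

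Section~2 recalls matrix phases, and Section~3 treats frequency responses and the scalar maximum principle. The small phase theorem is proved in Section~4. Section~5, which is not needed for that proof, treats imaginary-axis poles \cite[Theorem 7.1]{CWKQ}. Section~6 concludes. We write $\Cp$ for the open right half plane, $\partial\Cp=j\mathbb{R}\cup\{\infty\}$ for its boundary, and $\Cb=\Cp\cup\partial\Cp$, which is compact. The real rational $m\times m$ matrices without poles in $\Cb$ form the set $\RH$. A \emph{negative value} means a value in $(-\infty,0)$.

\section{Phases of a Complex Matrix}
Let $W(C)=\{u^*Cu:\|u\|=1\}$ be the numerical range of $C\in\mathbb{C}^{m\times m}$. The matrix $C$ is \emph{semi-sectorial} if $W(C)$ lies in a closed sector with vertex $0$ and opening at most $\pi$, and \emph{quasi-sectorial} if the opening can be taken smaller than $\pi$. It is \emph{sectorial} if $0\notin W(C)$. As $W(C)$ is compact and convex, sectorial matrices are quasi-sectorial.

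The smallest and largest phases $\lo(C)$ and $\up(C)$ of a nonzero semi-sectorial matrix are the angles of the edges of a narrowest such sector. They are fixed once a branch is chosen for the phase center $\gamma(C)=[\lo(C)+\up(C)]/2$. By convention, $\up(0)=-\infty$ and $\lo(0)=\infty$. Thus, for any branch,
\begin{equation}\label{eq:phase}
\text{every nonzero } u^*Cu \text{ has an argument in } [\lo(C),\up(C)].
\end{equation}
In \cite{CWKQ} the phases are introduced through a block diagonal matrix congruent to $C$. Property (\ref{eq:phase}) is immediate from that definition too, because $u^*Cu$ is a sum of quadratic forms of the blocks, all lying in the same convex sector. The intermediate phases play no role here.

We need only one fact about matrices. It is a form of the known property of corners of the numerical range \cite[Section 1.6]{HJ}.

\begin{lemma}\label{lem:kernel}
If $C$ is quasi-sectorial and $y^*Cy=0$, then $Cy=0$.
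\end{lemma}

\begin{proof}
The matrix $P_\theta=e^{-j\theta}C+e^{j\theta}C^*$ is positive semi-definite for all $\theta$ in some open interval. For these $\theta$, the equality $y^*P_\theta y=0$ gives $P_\theta y=0$, that is, $Cy=-e^{2j\theta}C^*y$. The left side does not depend on $\theta$, so both sides vanish.
\end{proof}

\section{Phase Response and a Scalar Maximum Principle}
A system $G\in\RH$ is called frequency-wise sectorial in \cite{CWKQ} if $G(j\omega)$ is sectorial for every $\omega\in[-\infty,\infty]$. Frequency-wise quasi-sectorial and semi-sectorial systems are defined likewise, with an additional regularity condition near the imaginary-axis zeros that singles out a branch of the phases. We do not need that condition until Section~5, and until then any branch may be chosen at each frequency.

Since $G$ has real coefficients,
\begin{equation}\label{eq:conj}
u^*G(-j\omega)u=\overline{\bar u^*G(j\omega)\bar u}\qquad\text{for all } u\in\mathbb{C}^m.
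\end{equation}
Hence each of the three matrix properties passes from $\omega$ to $-\omega$.

For a constant vector $u$, the function $u^*G(s)u$ is a scalar rational function with complex coefficients. The following version of the maximum principle for such functions is all the analysis that we need.

\begin{lemma}\label{lem:scalar}
Let $f$ be a complex rational function with no pole in $\Cb$ and no negative value on $\partial\Cp$. If $f(s_0)\in(-\infty,0]$ for some $s_0\in\Cp$, then $f\equiv0$.
\end{lemma}

\begin{proof}
Let $t\le 0$ be the minimum of $f$ on the nonempty compact set
\[
K=\{s\in\Cb: f(s)\in(-\infty,0]\}.
\]
This minimum is attained in $\Cp$: by the boundary hypothesis if $t<0$, and at $s_0$ if $t=0$. So $f(\Cp)$ contains $t$ but no smaller real number, and is not open. By the open mapping theorem, $f\equiv t$. The boundary hypothesis then forces $t=0$.
\end{proof}

\section{Small Phase Theorem}
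The negative feedback interconnection of two real rational proper $m\times m$ systems $G$ and $H$ is called stable if
\[
G\#H=\begin{bmatrix}I\\G\end{bmatrix}(I+HG)^{-1}\begin{bmatrix}I&H\end{bmatrix}
\]
exists and has no pole in $\Cb$.

\begin{theorem}[Small phase theorem \cite{CWKQ}]\label{thm:spt}
Let $G,H\in\RH$. Suppose that, for every $\omega\in[0,\infty]$, the matrix $G(j\omega)$ is quasi-sectorial, the matrix $H(j\omega)$ is semi-sectorial, and
\begin{equation}\label{eq:spt}
\up(G(j\omega))+\up(H(j\omega))<\pi,\qquad
\lo(G(j\omega))+\lo(H(j\omega))>-\pi.
\end{equation}
Then $G\#H$ is stable.
\end{theorem}

\begin{proof}
Since $G$ and $H$ are stable, it suffices to show that $I+HG$ is nonsingular at every point of $\Cb$. Suppose that $(I+H(s_0)G(s_0))y=0$ with $s_0\in\Cb$ and $y\neq0$. Put $x=-G(s_0)y$. Then $y=H(s_0)x$, so $x\neq0$ and $H(s_0)\neq0$, and
\[
y^*G(s_0)y=-y^*x,\qquad x^*H(s_0)x=x^*y.
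\]
If $x^*y\ne0$, let $v=x$. Otherwise let $v$ be any vector with $v^*H(s_0)v\neq0$; every nonzero complex matrix has one. In both cases the scalar functions
\[
g(s)=y^*G(s)y,\qquad h(s)=v^*H(s)v
\]
satisfy
\begin{equation}\label{eq:key}
g(s_0)h(s_0)=-|x^*y|^2\le 0,\qquad h(s_0)\neq0.
\end{equation}

By (\ref{eq:phase}) and (\ref{eq:spt}), for $\omega\in[0,\infty]$ the number $g(j\omega)h(j\omega)$ is zero or has an argument in $(-\pi,\pi)$. The same holds with $\bar y,\bar v$ in place of $y,v$. In view of (\ref{eq:conj}), the product $gh$ has no negative value on $\partial\Cp$.

If $s_0\in\partial\Cp$, then (\ref{eq:key}) forces $g(s_0)=0$, and Lemma~\ref{lem:kernel} gives $G(s_0)y=0$. If $s_0\in\Cp$, then (\ref{eq:key}) and Lemma~\ref{lem:scalar} give $gh\equiv0$, and so $g\equiv0$. By Lemma~\ref{lem:kernel}, the rational vector $G(s)y$ vanishes on the imaginary axis, hence identically. In either case $x=-G(s_0)y=0$, a contradiction.
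\end{proof}

The case $s_0\in\partial\Cp$ is the pointwise separation that earlier proofs also contain in some form. What they add to it is a count of encirclements or a deformation of the loop. Here that second stage is gone: the same identity (\ref{eq:key}) is used at the unstable point itself, and Lemma~\ref{lem:scalar} disposes of it.

\section{Extension to Semi-stable Systems}
A real rational proper system $G$ is semi-stable if it has no pole in $\Cp$. Let $j\Omega$ be the set of its poles on the imaginary axis. For such systems the branch of the phases matters. For example, $-1/s$ has principal phases $\pm\pi/2$ but is not stabilized by unity feedback. We therefore first recall the full definition from \cite{CWKQ}.

\subsection{Phase response of semi-stable systems}
Indent the imaginary axis into $\Cp$ by semicircles of radius $\epsilon$ around the finite imaginary-axis poles and zeros of $G$, and by one of radius $1/\epsilon$ if $\infty$ is a zero. The system $G$ is frequency-wise semi-sectorial if $G(j\omega)$ is semi-sectorial for all $\omega\in[-\infty,\infty]\setminus\Omega$ and, for all sufficiently small $\epsilon$, $G(s)$ is semi-sectorial and of constant rank along the indented axis. Its phase response is the branch for which $\gamma(G(s))$ is continuous along these contours and vanishes at the real point $s=0$ or $s=\epsilon$. A stable frequency-wise sectorial system is normalized in the same way, without indentations.

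Along the contour, $\gamma(G(s))+\gamma(G(\bar s))$ is continuous, takes values in $\pi\mathbb{Z}$ by conjugate symmetry, and vanishes at the real point. Hence the phase intervals at $s$ and $\bar s$ are negatives of each other.

\subsection{Generalized small phase theorem}
Two points need attention beyond Section~4. The scalar product may now have poles on the boundary, and the closed loop must be examined at $j\Omega$.

\begin{theorem}[Generalized small phase theorem \cite{CWKQ}]\label{thm:gspt}
Let $G$ be semi-stable and frequency-wise semi-sectorial, with imaginary-axis poles $j\Omega$, and let $H\in\RH$ be frequency-wise sectorial. Suppose that
\begin{equation}\label{eq:gspt}
\sup_{\omega}\bigl[\up(G(j\omega))+\up(H(j\omega))\bigr]<\pi,\qquad
\inf_{\omega}\bigl[\lo(G(j\omega))+\lo(H(j\omega))\bigr]>-\pi,
\end{equation}
where $\omega$ ranges over $[0,\infty]\setminus\Omega$. Then $G\#H$ is stable.
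\end{theorem}

\begin{proof}
For $v,y\in\mathbb{C}^m$, put $g(s)=v^*G(s)v$, $h(s)=y^*H(s)y$ and $f=gh$. By (\ref{eq:phase}), (\ref{eq:conj}) and (\ref{eq:gspt}), there is $\delta\in(0,\pi/2]$, independent of $v$ and $y$, such that
\begin{equation}\label{eq:sector}
f(s)\in\Sigma:=\{re^{j\theta}:r\ge0,\ |\theta|\le\pi-\delta\}
\qquad\text{for all } s\in\partial\Cp\setminus j\Omega.
\end{equation}
By continuity, $f(s)\in\Sigma$ at every boundary point that is not a pole of $f$.

First we show that the conclusion of Lemma~\ref{lem:scalar} holds for $f$. Let $j\omega_0$ be a pole of $f$ of order $k$. Then $y\neq0$, so $h(j\omega_0)\neq0$. For small $\epsilon$, neither $g$ nor $h$ vanishes on the semicircle $s=j\omega_0+\epsilon e^{j\theta}$, $|\theta|\le\pi/2$. There, take $\angle g(s)$ in the phase interval of $G(s)$. This argument is continuous in $\theta$, because it stays within $\pi/2$ of the continuous function $\gamma(G(s))$. Likewise $\angle h(j\omega)$, taken in the phase interval of $H(j\omega)$, is continuous in $\omega$, and it extends to a continuous argument of $h$ on a disk around $j\omega_0$. Thus $\psi(\theta)=\angle g(s)+\angle h(s)$ is a continuous argument of $f$ on the semicircle. By (\ref{eq:gspt}) and the symmetry of the phase intervals, $\psi(\pm\pi/2)\in(-\pi,\pi)$. Moreover,
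\[
\psi'(\theta)=\mathrm{Re}\,\frac{(s-j\omega_0)f'(s)}{f(s)}\longrightarrow -k
\qquad\text{uniformly as }\epsilon\to0 .
\]
So for all small $\epsilon$, the function $\psi$ is monotone and remains in $(-\pi,\pi)$. The set $K$ in the proof of Lemma~\ref{lem:scalar} therefore stays away from the poles of $f$. It is still compact, and that proof applies unchanged.

Next we repeat the proof of Theorem~\ref{thm:spt} with the two systems interchanged. Suppose that $(I+G(s_0)H(s_0))y=0$ with $s_0\in\Cb\setminus j\Omega$ and $y\ne0$. Put $x=-H(s_0)y$, so that $y=G(s_0)x$ and $x\neq0$. As before, choose $v$ with $g(s_0)\neq0$ and $f(s_0)=-|x^*y|^2$. Then $h(s_0)=0$ if $s_0\in\partial\Cp$, and $h\equiv0$ if $s_0\in\Cp$. In both cases Lemma~\ref{lem:kernel} gives $H(s_0)y=0$, a contradiction. Since $\det(I+HG)=\det(I+GH)$, the matrix $G\#H$ exists and has no pole in $\Cb\setminus j\Omega$.

Finally we consider $j\Omega$. Let $c$ be the minimum of $|y^*H(s)y|$ over $\|y\|=1$ and $s\in\partial\Cp$; it is positive by sectoriality and compactness. Fix $s\in\partial\Cp\setminus j\Omega$ and a unit vector $y$. Put $v=H(s)y$, $a=v^*G(s)v$ and $b=y^*H(s)y$. Then $ab\in\Sigma$ by (\ref{eq:sector}), and the distance from $-1$ to $\Sigma$ is $\sin\delta$. Hence
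\[
|v^*(I+G(s)H(s))y|=|\bar b+a|=|b|\,\Bigl|1+\frac{ab}{|b|^2}\Bigr|\ge c\sin\delta .
\]
As $\|v\|\le\|H\|_\infty$, the rational matrix $S=(I+GH)^{-1}$ has norm at most $\|H\|_\infty/(c\sin\delta)$ on $\partial\Cp\setminus j\Omega$. It therefore has no pole in $j\Omega$. Neither has $H^{-1}$, since sectorial matrices are nonsingular. The identity
\[
G\#H=\begin{bmatrix}HS\\ I-S\end{bmatrix}\begin{bmatrix}H^{-1}&I\end{bmatrix}
\]
now shows that $G\#H$ has no pole in $j\Omega$.
\end{proof}

The use of a small semicircle around a pole comes from the theory of positive real functions \cite[Section 2.7]{AV} and also appears in \cite{CWKQ}. The last estimate is of a known type: compare the proof of \cite[Theorem 1]{ZCQ} and the phase-gap bound in \cite[Theorem 5]{Ponomarev}. It replaces the local coprime factorization and the Schur complement analysis of \cite{CWKQ}.

\section{Conclusion}
In this paper, the small phase theorem for a stable quasi-sectorial and semi-sectorial pair is reduced to a statement about one scalar function, the product of two quadratic forms with frozen vectors. Beyond elementary linear algebra and compactness, the proof uses only the open mapping theorem. The same function handles imaginary-axis poles in one system when the other is stable and frequency-wise sectorial. The converse result \cite[Theorem 4.2]{CWKQ}, which constructs a destabilizing system by interpolation, is a separate statement and has not been considered here.

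\begin{thebibliography}{99}

\bibitem{AV}
{\sc B.~D.~O. Anderson and S.~Vongpanitlerd}, {\em Network Analysis and Synthesis}, Prentice-Hall, Englewood Cliffs, NJ, 1973.

\bibitem{CDC}
{\sc W.~Chen, D.~Wang, S.~Z. Khong, and L.~Qiu}, {\em Phase analysis of MIMO LTI systems}, in Proc. 58th IEEE Conference on Decision and Control, 2019; arXiv:1904.03212.

\bibitem{CWKQ}
{\sc W.~Chen, D.~Wang, S.~Z. Khong, and L.~Qiu}, {\em A phase theory of MIMO LTI systems}, arXiv:2105.03630, 2021.

\bibitem{DW}
{\sc C.~A. Desoer and Y.-T. Wang}, {\em On the generalized Nyquist stability criterion}, IEEE Trans. Automat. Control, 25 (1980), pp.~187--196.

\bibitem{HJ}
{\sc R.~A. Horn and C.~R. Johnson}, {\em Topics in Matrix Analysis}, Cambridge University Press, Cambridge, 1991.

\bibitem{Huang}
{\sc L.~Huang, V.~H\"aberle, R.~Leng, H.~Xin, H.~Geng, F.~D\"orfler, and X.~He}, {\em Decentralized stability certificates for interoperability in power-electronics-dominated power systems}, arXiv:2610.26527, 2026.

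\bibitem{MR}
{\sc A.~Megretski and A.~Rantzer}, {\em System analysis via integral quadratic constraints}, IEEE Trans. Automat. Control, 42 (1997), pp.~819--830.

\bibitem{Ponomarev}
{\sc A.~Ponomarev}, {\em Compositional small-gain and small-phase stability analysis}, arXiv:2606.14745, 2026.

\bibitem{QWMC}
{\sc L.~Qiu, D.~Wang, X.~Mao, and W.~Chen}, {\em On the phases of a semi-sectorial matrix}, arXiv:2205.07607, 2022.

\bibitem{RMCQK}
{\sc A.~Ringh, X.~Mao, W.~Chen, L.~Qiu, and S.~Z. Khong}, {\em Gain-type and phase-type multipliers for feedback robustness}, IEEE Trans. Automat. Control, 71 (2026), no.~1. Statement numbers refer to the preprint {\em Gain and phase type multipliers for structured feedback robustness}, arXiv:2203.11837.

\bibitem{SW}
{\sc O.~J. Szyma\'nski and M.~Wojtylak}, {\em Stability of matrix polynomials in one and several variables}, Linear Algebra Appl., 670 (2023), pp.~42--67.

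\bibitem{WCKQ}
{\sc D.~Wang, W.~Chen, S.~Z. Khong, and L.~Qiu}, {\em On the phases of a complex matrix}, Linear Algebra Appl., 593 (2020), pp.~152--179.

\bibitem{Williams}
{\sc J.~P. Williams}, {\em Spectra of products and numerical ranges}, J. Math. Anal. Appl., 17 (1967), pp.~214--220.

\bibitem{ZYRQ}
{\sc D.~Zhang, X.~Yang, A.~Ringh, and L.~Qiu}, {\em The phantom of Davis--Wielandt shell: A unified perspective for graphical stability analysis of MIMO LTI systems}, arXiv:2507.19918, 2025.

\bibitem{ZCQ}
{\sc D.~Zhao, W.~Chen, and L.~Qiu}, {\em When small gain meets small phase}, arXiv:2201.06041, 2022.

\end{thebibliography}

\end{document}
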